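# Sharp Dimension Limits for the Oracle Property of Penalized Empirical Likelihood for a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Leng (2010) established the oracle property of penalized empirical likelihood (PEL) for a $p$-dimensional mean when $p$ grows more slowly than $n^{1/2}$. We keep their factor model, with $4k\ge12$ moments and a bounded spectrum, and allow $p=O(n^{k/2})$. The dimension that matters is then the number $m$ of zero components. If $\limsup m/n<1/2$ and the nonzero components dominate $(\log n/n)^{1/2}$, a suitably tuned local PEL estimator selects the true model and is root-$n$ consistent in each direction. If $m=o(n)$, it is also efficient, and the PEL ratio for a fixed number of constraints is asymptotically chi-square. Neither limit can be raised. For absolutely continuous data, selection fails when $\liminf m/n>1/2$. For Gaussian data with $m/n\to\kappa\in(0,1/2)$, the variance and the chi-square limit are inflated by explicit factors of at least $1/(1-\kappa)$.

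*Some key words:* Empirical likelihood; Leave-one-out analysis; Oracle property; Phase transition; Smoothly clipped absolute deviation.

## 1 Introduction

Empirical likelihood (EL) provides likelihood inference without a parametric model (Owen, 2001). Tang and Leng (2010) combined it with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). For a sparse mean with $4k$ moments, they obtained selection consistency and efficiency when $p=o(n^{1/2-1/(8k)})$ and the nonzero components dominate $(p/n)^{1/2-\delta}$ for some $\delta>0$.

The barrier at $n^{1/2}$ is shared by the unpenalized theory of Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009). It persists in the extensions of PEL to estimating equations by Leng and Tang (2012) and Chang, Tang and Wu (2018, Proposition 2). Recently, Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for the unpenalized EL ratio under sub-Gaussian tails, without treating estimation or selection. Larger dimensions have been handled by changing the criterion. Lahiri and Mukhopadhyay (2012) relax the constraints, and Chang et al. (2018) penalize the Lagrange multiplier so that few equations remain active.

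We determine the range of the original criterion for a mean, in the model of Tang and Leng. Suppose that $p=O(n^{k/2})$, so that $p$ may exceed $n$, and that the signals dominate $(\log n/n)^{1/2}$. The two halves of the oracle property then have different limits in terms of the number $m$ of zero components. Selection consistency holds for $\limsup m/n<1/2$, and efficiency holds for $m=o(n)$. Gaussian data show that both limits are sharp. Like the proofs of Tang and Leng, ours concern a local optimizer.

The usual expansion around uniform weights is unavailable in this range. We use the leave-one-out method of El Karoui et al. (2013) instead. The main step bounds the bias of the multiplier and of the estimator by a quantity that is $O(n^{-1/2})$ throughout, and $o(n^{-1/2})$ when $m=o(n)$. It needs neither symmetry nor independent coordinates, because a Lindeberg argument draws the required normality from the randomness of the multiplier. Louart (2026) proves a related central limit theorem for regularized M-estimators under a Poincaré inequality.

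Section 2 gives the oracle property and the likelihood ratio theorem. Section 3 shows that the limits are sharp, and Section 4 contains a discussion. The proofs are in the Appendix.

## 2 Penalized Empirical Likelihood for Mean

Let $X_1,\dots,X_n\in\mathcal R^p$ be iid with mean $\mu_0$ and covariance $\Sigma$. Define
$$L(\mu)=\sup\Big\{\prod_{i}w_i: w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iX_i=\mu\Big\}$$
and $\ell(\mu)=-\log L(\mu)-n\log n$, with $\ell=\infty$ where no positive weights are feasible. The PEL criterion is
$$\ell_p(\mu)=\ell(\mu)+n\sum_{j=1}^pp_\tau(|\mu_j|),$$
where $p_\tau(0)=0$ and $p_\tau'(t)=\min\{\tau,(a\tau-t)_+/(a-1)\}$ for a fixed $a>2$.

Let $\mathcal A=\{j:\mu_{0j}\ne0\}$, $d=|\mathcal A|$ and $m=p-d$. To avoid trivial cases, take $1\le d<p$. Partition $\mu$, $X_i$ and $\Sigma$ so that $\mu_0=(\mu_{10}^T,0)^T$, and put $I_{\mathcal A}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. We use the following conditions.

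**C.1** $X_i=\mu_0+\Gamma Z_i$, where the $Z_i$ are iid with mean zero and identity covariance. For a fixed integer $k\ge3$, the moments $EZ_{il}^{4k}$ are uniformly bounded, and $E\prod_lZ_{il}^{\alpha_l}=\prod_lEZ_{il}^{\alpha_l}$ whenever $\sum_l\alpha_l\le4k$.

**C.2** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**C.3** $\limsup m/n<1/2$ and $p=O(n^{k/2})$.

**C.4** $\tau(n/\log n)^{1/2}\to\infty$ and $\min_{j\in\mathcal A}|\mu_{0j}|\ge(a+1)\tau$.

Conditions C.1 and C.2 are A.1 and A.2 of Tang and Leng. Conditions C.3 and C.4 are implied by their A.3 and B.1.

Since $\ell_p$ is not convex, an optimizer must be specified. We take one step of the local linear approximation (Zou and Li, 2008; Fan, Xue and Zou, 2014) from the sample mean:
$$\hat\mu=\arg\min_\mu\Big\{\ell(\mu)+n\sum_jp_\tau'(|\bar X_j|)\,|\mu_j|\Big\}.\tag{2.1}$$
This is a convex program. Let $\tilde\mu$ be the oracle estimator, which minimizes $\ell$ subject to $\mu_2=0$. Let $\mathcal B=\{\mu:\|\mu-\mu_0\|_\infty\le\tau\}$.

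**Theorem 1.** *Under C.1–C.4, the following hold as $n\to\infty$.*

1. *(Selection consistency) With probability tending to one, $\hat\mu=\tilde\mu$, this point is the unique minimizer of $\ell_p$ on $\mathcal B$, and $\{j:\hat\mu_j\ne0\}=\mathcal A$.*
2. *(Rates) $\|\hat\mu-\mu_0\|_\infty=O_p\{(\log n/n)^{1/2}\}$, and $u^T(\hat\mu-\mu_0)=O_p(n^{-1/2})$ for any nonrandom unit vectors $u=u_n$.*
3. *(Asymptotic efficiency) If also $m=o(n)$, then*
$$\sqrt n\,W_nI_{\mathcal A}^{-1/2}(\hat\mu_1-\mu_{10})\xrightarrow{d}N(0,G)$$
*for any nonrandom $W_n\in\mathcal R^{q\times d}$ with $q$ fixed and $W_nW_n^T\to G$.*

We make two remarks.

1. Tang and Leng's proof studies a minimizer in a Euclidean ball about $\mu_0$ of radius $o(\tau)$. That ball lies in $\mathcal B$, so under their conditions $\hat\mu$ is their estimator, with probability tending to one.

2. The global minimizer can fail even under their conditions. Take $\Gamma=I$, independent random signs $Z_{ij}$, $p=\lfloor n^{1/4}\rfloor$, $d=p-1$, signals equal to $1/2$ and $\tau=1/\log n$. The point $\mu^*=(X_1+\bar X)/2$ has $\ell(\mu^*)\le n\log2$, and about half its coordinates are uniformly $o_p(\tau)$. It therefore saves a penalty of order $np\tau^2\gg n$ over every point whose first $d$ coordinates exceed $a\tau$. Hence the global minimizer is inconsistent in the maximum norm.

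Next consider $H_0:L_n\mu_{10}=v$, where $L_n\in\mathcal R^{q\times d}$ is nonrandom, $L_nL_n^T=I_q$ and $q$ is fixed. The local PEL ratio is
$$\tilde\ell(v)=2\Big[\min\{\ell_p(\mu):L_n\mu_1=v,\ \|\mu-\hat\mu\|_\infty\le\tau/2\}-\ell_p(\hat\mu)\Big].$$

**Theorem 2.** *Under $H_0$, C.1–C.4 and $m=o(n)$, we have $\tilde\ell(v)\xrightarrow{d}\chi^2_q$.*

Thus $\{v:\tilde\ell(v)\le\chi^2_{q,1-\alpha}\}$ is a confidence set of asymptotic level $1-\alpha$ whenever $m=o(n)$.

## 3 Sharpness of the Dimension Limits

Let
$$\psi(x,\eta)=\frac{2}{1+x+\{(1+x)^2+4\eta\}^{1/2}},$$
which is the positive root of $\psi(1+x+\eta\psi)=1$. Let $\mathcal N$ be standard normal and $\Pi=\psi(\sigma\mathcal N,\eta)$. Consider the equations
$$E\Pi=1,\qquad E\frac{\eta\Pi^2}{1+\eta\Pi^2}=\kappa,\tag{3.1}$$
and put $\theta_\kappa=E\Pi^2$ and $c_\kappa=\eta\theta_\kappa/\kappa$ at their solution. Write $e_i=X_{i1}-\mu_{10}-\Sigma_{12}\Sigma_{22}^{-1}X_{i2}$.

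**Theorem 3.**

1. *Assume C.1–C.4 and $m/n\to\kappa\in(0,1/2)$. Suppose that $e_i$ is independent of $X_{i2}$, as it is for Gaussian data. Then (3.1) has a unique solution $(\sigma,\eta)\in(0,\infty)^2$. With $W_n$ as in Theorem 1,*
$$\sqrt n\,W_nI_{\mathcal A}^{-1/2}(\hat\mu_1-\mu_{10})\xrightarrow{d}N(0,\theta_\kappa G),$$
*and $\tilde\ell(v)\xrightarrow{d}c_\kappa\chi_q^2$ under $H_0$. Both $\theta_\kappa$ and $c_\kappa$ are at least $1/(1-\kappa)$.*
2. *If $\liminf m/n>1/2$ and $X_{i2}$ is absolutely continuous, then with probability tending to one $\ell(\mu)=\infty$ for every $\mu$ with $\mu_2=0$. No choice of penalty is then selection consistent.*

Part 2 is a direct consequence of a bound of Wagner and Welzl (2001). Part 1 parallels the rescaled chi-square law of Sur, Chen and Candès (2019) for logistic regression. Because $\hat\mu$ recovers $m$, the factor $c_\kappa$ can be computed from (3.1) and used to recalibrate the test in the setting of part 1.

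## 4 Discussion

In the factor model, the restriction $p=o(n^{1/2})$ is not intrinsic to PEL. The cost comes from imposing the $m$ zero constraints. They first inflate the variance and eventually make the likelihood infeasible.

Some questions are not settled here. For $m/n\to\kappa>0$, selection and rates are proved under C.1–C.4 alone, but the limit law requires the independence in Theorem 3. We have not treated linear models or a data-driven choice of $\tau$.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_r$ is the $\ell_r$ norm, and $\gamma_1$ is the smallest eigenvalue. The constants $c,C>0$ may change between appearances, and $n$ is large.

Let $U_i=\Sigma^{-1/2}(X_i-\mu_0)$. Under C.1, polynomials in $Z_i$ of degree at most $4k$ have the same expectations as under independence. The moment inequalities of Whittle (1960) therefore give
$$E|u^TU_i|^{4k}\le C\|u\|^{4k},\qquad E|U_i^TMU_i-\operatorname{tr}M|^6\le C\|M\|^6.\tag{A.1}$$
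The same bounds hold for normalized sums of the $U_i$. We call $\xi_i=u^TU_i$ a *form* if $u$ is nonrandom and $\|u\|\le C$.

Let $Y_i=BU_i\in\mathcal R^m$, where $B$ is any nonrandom matrix with orthonormal rows. Put
$$\varepsilon=\frac{\max(m,n^{2/3})}{n},\qquad \mathcal D_N=E\inf_{\|u\|=1}\frac1N\sum_{i\le N}\min\{(u^TY_i)_-,1\}.$$
Note that $n^{-2/3}\le(\varepsilon/n)^{1/2}$. Lemmas 2–6 assume C.1 and
$$m\le n/2,\qquad\mathcal D_n\ge\delta\ \text{ for a constant }\delta>0.\tag{D}$$
Their constants may depend on $\delta$. Lemma 7 verifies (D).

Let $E_j$ denote expectation given the first $j$ observations. Let $[\,\cdot\,]_r$ denote the $L^r$ norm over $X_j$ alone, with the other observations fixed.

**Lemma 1.** *Let $\Theta$ be a statistic, and suppose that $\Theta-\Theta_{(j)}=A_j+B_j$, where $\Theta_{(j)}$ does not depend on $X_j$.*

*(i) $E|\Theta-E\Theta|\le(\sum_jEA_j^2)^{1/2}+2\sum_jE|B_j|$.*

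*(ii) Consider polynomially many such statistics. Suppose that $|A_j|\le C(n\log n)^{-1/2}$ and $[A_j]_2^2\le\Lambda_j/n^2$, where $\Lambda_j$ is common to all of them and $E\Lambda_j\le C$. If $E\max|B_j|\le Cn^{-3/2}$, then $\max|\Theta-E\Theta|=O_p\{(\log n/n)^{1/2}\}$.*

**Proof of Lemma 1.** We have $\Theta-E\Theta=\sum_j(E_j-E_{j-1})(A_j+B_j)$, which gives (i).

In (ii), the $B$ parts are uniformly $O_p(n^{-1/2})$. The $A$ parts are martingales whose predictable variations are all at most $n^{-2}\sum_jE_{j-1}\Lambda_j=O_p(1/n)$. On the event that this bound is at most $K/n$, with $K\ge1$, Freedman's (1975) inequality bounds the probability of a deviation $K(\log n/n)^{1/2}$ by $2n^{-cK}$. Take $K$ large and use a union bound. ∎

For $I\subset\{1,\dots,n\}$ with $|I|\ge n-3$, let $\mathcal G_I$ be the event that, for all unit vectors $u$,
$$\#\{i\in I:u^TY_i\le-\delta/4\}\ge\delta n/4,\qquad\#\{i\in I:|u^TY_i|\ge80/\delta\}\le\delta n/8,$$
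and that $\|\sum_IY_i\|^2\le2n^2\varepsilon$ and $\sum_I\|Y_i\|^2\le2nm$.

On $\mathcal G_I$, the function $\sum_I\log(1+\lambda^TY_i)$ is strictly concave on a bounded domain. Let $\lambda$ be its maximizer and put $\pi_i=1/(1+\lambda^TY_i)$. Then $\sum\pi_iY_i=0$ and $\sum\pi_i=|I|$. Let $A$ have rows $\pi_iY_i^T$, and put $H=A^TA$ and $P=AH^{-1}A^T$. Off $\mathcal G_I$, set $\lambda$, $\pi_i$, $H^{-1}$ and $P$ to zero.

**Lemma 2.** *We have $\Pr(\mathcal G_I^c)\le Cn^{-2}$. On $\mathcal G_I$, $\gamma_1(H)\ge cn$ and $\|\lambda\|^2\le C\varepsilon$, and $\operatorname{tr}H^{-1}\ge c_0\varepsilon$ if $m\ge n^{2/3}$. If $|I|\ge n-2$, then $EP_{ii}^6\le C\varepsilon^6$.*

**Proof of Lemma 2.** By (D) and the bounded differences inequality, $\inf_u\sum_I\min\{(u^TY_i)_-,1\}\ge\delta n/2$ except with probability $e^{-cn}$. This gives the first count. Symmetrization and contraction give
$$E\sup_un^{-1}\sum_i\min(\delta|u^TY_i|/80,1)\le\delta/20,$$
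and the second count follows in the same way. By (A.1), the two norm conditions fail with probabilities at most $Cm^3/(n\varepsilon)^6\le Cn^{-2}$ and $Cn^{-3}$.

Since all $1+\lambda^TY_i$ are positive, the first count gives $\|\lambda\|\le4/\delta$. By the second, $\pi_i\ge c$ for all but $\delta n/8$ indices. Using the first count again, both $H$ and $\sum\pi_iY_iY_i^T$ have $\gamma_1\ge cn$. The identity $\sum Y_i=\sum\pi_iY_iY_i^T\lambda$ now gives $\|\lambda\|^2\le C\varepsilon$.

If $m\ge n^{2/3}$, then $\sum(\pi_i+\pi_i^{-1}-2)=\lambda^T\sum Y_i\le Cm$. So at most $m/2$ of the $\pi_i$ exceed a suitable constant. Choose $m'\ge m/2$ orthonormal vectors $u_l$ orthogonal to the corresponding $Y_i$. Then
$$\operatorname{tr}H^{-1}\ge m'^2\Big/\sum_lu_l^THu_l\ge cm/n.$$

Finally, let primes refer to $I\setminus\{i\}$. On $\mathcal G_I\cap\mathcal G_{I\setminus\{i\}}$, subtracting the two score equations gives
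$$\sum_{l\ne i}\pi_l\pi_l'Y_lY_l^T(\lambda-\lambda')=\pi_iY_i,$$
so $\lambda^TY_i\ge\lambda'^TY_i$. Hence $\Pr(\pi_i>2)\le Cn^{-2}+\Pr(\lambda'^TY_i<-1/2)\le C\varepsilon^6$. The last claim follows from $P_{ii}\le\min(1,C\pi_i^2\|Y_i\|^2/n)$. ∎

We next describe the effect of adding one observation. Fix $j\in I$ with $|I|\ge n-1$. Unmarked quantities now refer to $I\setminus\{j\}$, and those marked $+$ refer to $I$. Put
$$t=\pi_j^+,\qquad\Delta=\lambda^+-\lambda,\qquad s=A\Delta,\qquad r=AH^{-1}Y_j,\qquad h=\|r\|^2=Y_j^TH^{-1}Y_j,$$
$$g=\lambda^TY_j,\qquad\zeta=|g|/\sqrt\varepsilon,\qquad\bar t=2+\frac{4|g|}{c_0\varepsilon}1(g<-1/2),\qquad Q=\sqrt n\,\bar t^{\,2}\|r\|_4^2.$$
Since $g<-1/2$ implies $\varepsilon^{-1/2}\le2\zeta$,
$$\bar t\le C(1+\zeta^2),\qquad\sqrt\varepsilon\,\bar t\le C(1+\zeta),\qquad\sqrt\varepsilon\,\bar t^{\,2}\le C(1+\zeta^3).$$
We also have $AH^{-2}A^T\preceq CP/n$ and $\sum_lP_{ll}^2\le m$. Therefore (A.1) and Hölder's inequality give
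$$\begin{gathered}[\zeta]_{12}+[\bar t\,]_6+[Q]_{12/5}\le C,\qquad[b^Tr]_{4k}\le C\|Pb\|/\sqrt n,\\ [h-\operatorname{tr}H^{-1}]_6+\big[\|r\|_4^2\big]_6\le C(\varepsilon/n)^{1/2},\end{gathered}\tag{A.2}$$
for every vector $b$ not depending on $X_j$.

Let $\mathcal E_j$ be the part of $\mathcal G_I\cap\mathcal G_{I\setminus\{j\}}$ on which
$$|h-\operatorname{tr}H^{-1}|\le c_0\varepsilon/2,\qquad\zeta\le n^{1/6}/2,\qquad\bar t\|r\|_4\le1/20.$$
On $\mathcal E_j$ we have $h\le C\varepsilon$. Moreover, $|g|\le1/2$ if $m<n^{2/3}$, and $h\ge c_0\varepsilon/2$ otherwise.

**Lemma 3.** *We have $\Pr(\mathcal E_j^c)\le Cn^{-15/8}$. On $\mathcal E_j$, $t\le\bar t\le Cn^{1/3}$ and $\pi_l^+=\pi_l/(1+s_l)$ for $l\ne j$, and*
$$\|s\|_4\le2\bar t\|r\|_4,\qquad\|s\|\le C\sqrt\varepsilon\,\bar t,\qquad\|s-tr\|\le8Q/\sqrt n,\tag{A.3}$$
$$t=\psi(g,h^*)\quad\text{with}\quad|h^*-h|\le\min\big(h/8,\ C\sqrt\varepsilon\,\bar t\|r\|_4^2\big).\tag{A.4}$$
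*Furthermore, for $u$ not depending on $X_j$,*
$$\begin{gathered}[1_{\mathcal E_j}u^T\Delta]_2\le C\|u\|/n,\qquad\big[1_{\mathcal E_j}\|\Delta\|\big]_6\le C(\varepsilon/n)^{1/2},\\ \big[1_{\mathcal E_j}\{\operatorname{tr}(H^+)^{-1}-\operatorname{tr}H^{-1}\}\big]_2\le C\sqrt\varepsilon/n.\end{gathered}\tag{A.5}$$

**Proof of Lemma 3.** By (A.2), the first two inequalities defining $\mathcal E_j$ fail with probability $O(n^{-2})$. For the third, note that $\|r\|_4^{20}\le h^4\|r\|_{12}^{12}$ and
$$E\|r\|_{12}^{12}\le Cn^{-6}\sum_lEP_{ll}^6\le Cn^{-5}\varepsilon^6.$$
Thus $E\{(\|r\|_4/\sqrt\varepsilon)^{20};h\le C\varepsilon\}\le Cn^{-5}$. Since $\sqrt\varepsilon\,\bar t$ is bounded in $L^{12}$, Hölder's inequality gives $E\{(\bar t\|r\|_4)^{15/2};h\le C\varepsilon\}\le Cn^{-15/8}$. Markov's inequality proves the first claim.

Let $\phi(z)=z^2/(1+z)$, applied coordinatewise. The score equation for $I$ is equivalent to
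$$s=tr+P\phi(s),\qquad t(1+g+r^Ts)=1,$$
with $s$ in the column space of $A$. For $|z|\le1/10$ we have $|\phi(z)|\le\min(2z^2,|z|/9)$ and $|\phi'(z)|\le0.3$. So for $0\le x\le\bar t$, the map $s\mapsto xr+P\phi(s)$ is a contraction of the ball $\|s-xr\|\le\|xr\|_4$ into itself. Its fixed point $s(x)$ is continuous in $x$, and
$$\|s(x)-xr\|\le\min\big(8x^2\|r\|_4^2,\ x\|r\|/8\big).$$
In particular, $r^Ts(x)\ge7xh/8$.

The function $x\{1+g+r^Ts(x)\}$ vanishes at zero and, by the choice of $\bar t$, is at least one at $\bar t$. It therefore equals one at some $x\in(0,\bar t\,]$. This gives a solution of the score equation with positive weights, which by strict concavity is $\lambda^+$. So $t=x$, and (A.3) and (A.4) follow with $h^*=r^Ts/t$.

By (A.2) and (A.3), $[1_{\mathcal E_j}b^Ts]_2\le C\|b\|/\sqrt n$. Taking $b=AH^{-1}u$ gives the first bound in (A.5). The second follows from $\|\Delta\|^2\le C\|s\|^2/n$.

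For the third, put $S=\operatorname{diag}\{(1+s_l)^{-2}-1\}$ and $\tilde H=A^T(I+S)A$, so that $H^+=\tilde H+t^2Y_jY_j^T$. The diagonal entries of $S$ are at most $1/4$ in absolute value. The resolvent identity, applied twice, gives
$$\operatorname{tr}\tilde H^{-1}-\operatorname{tr}H^{-1}=2b^Ts+O(\|s\|^2/n),\qquad b_l=(AH^{-2}A^T)_{ll}.$$
Here $\|b\|\le C(\varepsilon/n)^{1/2}$. The rank-one term changes the trace by at most $C\bar t^{\,2}\varepsilon/n$. These bounds prove the claim. ∎

For the next lemma take $I=\{1,\dots,n\}$ and $j=n$. Put $\bar\lambda=E\lambda$, $\sigma_n^2=E\|\lambda-\bar\lambda\|^2$ and $\eta_n=E\operatorname{tr}H^{-1}$. Lemma 1(i) and (A.5) give
$$E|\operatorname{tr}H^{-1}-\eta_n|\le C(\varepsilon/n)^{1/2}.\tag{A.6}$$

**Lemma 4.** *Let $\xi$ be a function of $X_n$ with $E\xi^{12}\le C$.*

*(i) If $f\in C^4$ and $|f^{(l)}(x)|\le C(1+|x|/\sqrt\varepsilon)^5$ for $0\le l\le4$, then, with $\mathcal N$ independent of the data,*
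$$\big|E\xi f(\lambda^TY_n)-E\xi f(\bar\lambda^TY_n+\sigma_n\mathcal N)\big|\le C(\varepsilon/n)^{1/2}.$$

*(ii) $\|\bar\lambda\|\le C(\varepsilon/n)^{1/2}$, and $|E(t\xi)|\le C(\varepsilon/n)^{1/2}$ if $E\xi=0$.*

**Proof of Lemma 4.** (i) Put
$$\Phi(z,\rho)=E\xi f(z^TY_n+\sqrt\rho\,\mathcal N),\qquad\|z\|^2\le C\varepsilon,\quad0\le\rho\le C\varepsilon.$$
A derivative in $\rho$ replaces $f$ by $f''/2$. By Hölder's inequality, $\nabla_z\Phi$, $\nabla_z^3\Phi$, $\nabla_z\partial_\rho\Phi$ and $\partial_\rho^2\Phi$ are bounded as multilinear forms.

For $0\le j<n$, let $M_j=E_j\lambda$, and let $\rho_j=E_j\|\lambda\|^2-\|M_j\|^2$ be the variance not yet revealed. The pair $(M_j,\rho_j)$ runs from $(\bar\lambda,\sigma_n^2)$ to $(\lambda,0)$. Write $D_j=M_j-M_{j-1}$, $\omega_j=\rho_j-\rho_{j-1}$ and $V_j=E_{j-1}D_jD_j^T$. Then $E_{j-1}D_j=0$ and $E_{j-1}\omega_j=-\operatorname{tr}V_j$.

In the Taylor expansion of $\Phi(M_j,\rho_j)$ about $(M_{j-1},\rho_{j-1})$, the terms of first order in $\omega_j$ and second order in $D_j$ have combined conditional mean
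$$\tfrac12E\big\{\xi f''(\cdot)\,(Y_n^TV_jY_n-\operatorname{tr}V_j)\big\}=O(\|V_j\|),$$
by (A.1). The remainder is $O(\|D_j\|^3+\|D_j\||\omega_j|+\omega_j^2)$, which is $O(\|D_j\|^3+|\omega_j|^{3/2})$. So the difference in (i) is at most
$$C\sum_jE\big(\|V_j\|+\|D_j\|^3+|\omega_j|^{3/2}\big).$$

Let $\lambda_{(j)}$ be the multiplier with $X_j$ also deleted, and put $\Delta_j=\lambda-\lambda_{(j)}$. Then $D_j=(E_j-E_{j-1})\Delta_j$, $V_j\preceq E_{j-1}\Delta_j\Delta_j^T$, and
$$\omega_j=(E_j-E_{j-1})\big\{2(\lambda_{(j)}-M_{j-1})^T\Delta_j+\|\Delta_j\|^2\big\}-\|D_j\|^2.$$
Apply Lemma 3 to $\{1,\dots,n-1\}$, using (A.5) on the good event and $\|\Delta_j\|^2\le C\varepsilon$ off it. This gives
$$E\|V_j\|\le C\sqrt m/n^2+Cn^{-15/8},\qquad E\|D_j\|^3+E|\omega_j|^{3/2}\le C\varepsilon^{3/4}n^{-3/2}+Cn^{-15/8}.$$
Summing over $j$ proves (i).

(ii) If $m\ge n^{2/3}$, let $f=\psi(\cdot,\eta_n)$. Otherwise use this function on $[-1/2,\infty)$, and continue it to the left with $f'\le-c$ and bounded derivatives of orders one to four.

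On $[-1/2,\infty)$, $f$ and these derivatives are bounded. If $m\ge n^{2/3}$, then $\eta_n\ge c\varepsilon$, and scaling gives $|f^{(l)}|\le C\eta_n^{-(l+1)/2}$ for $1\le l\le4$. For $x<-1/2$ we then have $\eta_n^{-1/2}\le C|x|/\sqrt\varepsilon$ and $f(x)\le Cx^2/\varepsilon$. So $f$ satisfies the hypothesis of (i) in both cases. Since $-\partial_x\psi=\psi^2/(1+\eta\psi^2)$, we also have $f'\le-c(K)<0$ on each half-line $(-\infty,K]$.

On $\mathcal E_n$, the bound $|\partial_\eta\psi|\le\psi^3$ and (A.4) give
$$|t-f(g)|\le C(1+\zeta^2)^3\big\{\sqrt\varepsilon\,\bar t\|r\|_4^2+|h-\operatorname{tr}H^{-1}|+|\operatorname{tr}H^{-1}-\eta_n|\big\}.$$
Multiply by $|\xi|$ and apply Hölder's inequality over $X_n$. The reciprocal exponents sum to at most $1/12+1/2+1/6+1/6<1$. By (A.2) and (A.6), the expectation is $O\{(\varepsilon/n)^{1/2}\}$.

Off $\mathcal E_n$, the bound $t\le n$ gives
$$E\{|\xi|(t+|f(g)|);\mathcal E_n^c\}\le Cn^{1-55/32}+Cn^{-15/16}\le Cn^{-2/3}.\tag{A.7}$$
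Together with (i), this shows that
$$E(t\xi)=\Phi(\bar\lambda,\sigma_n^2)+O\{(\varepsilon/n)^{1/2}\}.\tag{A.8}$$

Suppose $\bar\lambda\ne0$, and take $\xi=\bar\lambda^TY_n/\|\bar\lambda\|$. Since $\sum_i\pi_i^+Y_i=0$ always holds, exchangeability gives $E(t\xi)=0$. With $\Psi(x)=Ef(x+\sigma_n\mathcal N)$, monotonicity gives, for a large constant $K$,
$$-\Phi(\bar\lambda,\sigma_n^2)=-E\xi\{\Psi(\|\bar\lambda\|\xi)-\Psi(0)\}\ge c\|\bar\lambda\|E(\xi^2;|\xi|\le K)\ge c\|\bar\lambda\|.$$
So (A.8) bounds $\|\bar\lambda\|$ as claimed. For any centred $\xi$ we have $\Phi(0,\sigma_n^2)=0$. Hence $|\Phi(\bar\lambda,\sigma_n^2)|\le C\|\bar\lambda\|$, and (A.8) completes the proof. ∎

In the statements of Lemmas 5 and 6, $\lambda$, $\pi_i$ and $P$ refer to the full sample. For a form $\xi$, put $T(\xi)=n^{-1}\sum\pi_i\xi_i$ and $\bar\xi=n^{-1}\sum\xi_i$.

**Lemma 5.** *(i) Over any $O(n^{k/2})$ forms $\xi$ and bounded nonrandom vectors $u$, the maxima of $|T(\xi)|$, $|\bar\xi|$ and $|u^T\lambda|$ are $O_p\{(\log n/n)^{1/2}\}$.*

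*(ii) For a single form, $T(\xi)=O_p(n^{-1/2})$.*

*(iii) If $m=o(n)$ and $E\xi_iY_i=0$, then $T(\xi)=\bar\xi+o_p(n^{-1/2})$ and*
$$\sum_i(\pi_i-1)^2\xi_i^2+\|P(\pi_i\xi_i)_{i}\|^2=o_p(n).\tag{A.9}$$

**Proof of Lemma 5.** Let $\chi_0$ be smooth, concave and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\chi(x)=K_n\chi_0(x/K_n)$, where $K_n=Cn^{1/3}$ is the bound on $t$ in Lemma 3. Then $\chi(x)\le x$ and $x\chi'(x)+x^2|\chi''(x)|\le C\chi(x)$.

The statistic $\tilde T=n^{-1}\sum\chi(\pi_i)\xi_i$ equals $T(\xi)$ on $\bigcap_j\mathcal E_j$, whose probability tends to one. By Lemma 4, (A.5) and (A.7), both $E\tilde T$ and $Eu^T\lambda$ are uniformly $O\{(\varepsilon/n)^{1/2}\}$. It remains to bound fluctuations.

Return to the notation of Lemma 3, and let $\tilde T_{(j)}$ be the same sum for the sample without $X_j$. Put
$$\Xi=1+\Big\{n^{-1}\sum_{l\ne j}\chi(\pi_l)^4\Big\}^{1/4}\max_\xi\Big(n^{-1}\sum_{l\ne j}\xi_l^4\Big)^{1/4}.$$
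Lemma 3 gives $E\chi(\pi_l)^4\le C+CK_n^4n^{-15/8}\le C$. Also $E|n^{-1}\sum(\xi_l^4-E\xi_l^4)|^k\le Cn^{-k/2}$, so the second factor is bounded in $L^{4k}$. Hence $E\Xi^3\le C$.

On $\mathcal E_j$, Taylor expansion, the Cauchy–Schwarz inequality and (A.3) give
$$n(\tilde T-\tilde T_{(j)})=t\xi_j-t\,b^Tr+O(\Xi Q),\qquad b_l=\pi_l\chi'(\pi_l)\xi_l,\tag{A.10}$$
with $\|b\|\le C\sqrt n\,\Xi$. Likewise $nu^T\Delta=t\,b^Tr+O(Q)$ with $b=nAH^{-1}u$. So on $\mathcal E_j$, every increment is at most $C\Xi(\bar t|\alpha|+Q)/n$, for a variable $\alpha$ with $[\alpha]_{4k}\le C$. The increments of $\bar\xi$ obey the same bound.

The maximum over the family satisfies $[\max|\alpha|]_{12}\le Cn^{1/8}$. Put $R=\Xi(\bar t\max|\alpha|+Q)$ and $x_n=(n/\log n)^{1/2}$. Since $E(\Xi\bar t\max|\alpha|)^3\le Cn^{3/8}$ and $E(\Xi Q)^{12/5}\le C$,
$$E(R;R>x_n)\le C\big(n^{3/8}x_n^{-2}+x_n^{-7/5}\big)=o(n^{-1/2}).$$
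Off $\mathcal E_j$, all increments are at most $C+2\max_{i,\xi}|\xi_i|$, whose $L^{12}$ norm is $O(n^{5/24})$. Their expected maximum there is $O(n^{5/24-55/32})=o(n^{-3/2})$.

Apply Lemma 1, with $A_j$ the increment restricted to $\mathcal E_j\cap\{R\le x_n\}$ and $\Lambda_j=C\Xi^2$. This proves (i) and (ii).

For (iii), $\varepsilon\to0$. On $\mathcal E_j$ we have $1/t=1+g+th^*$. So $t-1$ and $t-1/t$ tend to zero in probability there, and both are $O(1+\zeta^2)$. Their products with $\xi_j1_{\mathcal E_j}$ are bounded in $L^4$, and therefore tend to zero in $L^2$. Thus
$$\sum_i(\pi_i-1)^2\xi_i^2+\sum_i(\pi_i-1/\pi_i)^2\xi_i^2=o_p(n).$$
In addition,
$$\|P(\xi_i/\pi_i)_i\|^2\le Cn^{-1}\Big\|\sum_i\xi_iY_i\Big\|^2=O_p(m).$$
This proves (A.9), and the same proof applies to the sample without $X_j$.

Consequently, by (A.2), $b^Tr\to0$ in probability in (A.10). Also $Q=O_p(\sqrt\varepsilon)$. So $n1_{\mathcal E_j}$ times the increment of $\tilde T-\bar\xi$ tends to zero in probability. It is bounded in $L^{12/5}$, and hence tends to zero in $L^2$. Since $E\tilde T=o(n^{-1/2})$, Lemma 1(i) gives (iii). ∎

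**Lemma 6.** *Suppose $m/n\to\kappa\in(0,1/2)$. Then (3.1) has a unique positive solution, and*
$$\sigma\le(1-2\kappa)^{-1},\qquad2\kappa\le\sqrt\eta\le\{2(1-2\kappa)\}^{-1}.\tag{A.11}$$
*For every continuous $F$ on $[0,\infty)$ with $|F(x)|\le C(1+x^4)$,*
$$n^{-1}\sum F(\pi_i)\xrightarrow{p}EF(\Pi),\qquad n^{-1}\sum\pi_i^2(1-P_{ii})\xrightarrow{p}\kappa/\eta.$$

**Proof of Lemma 6.** Pass to a subsequence along which $(\sigma_n,\eta_n)\to(\sigma,\eta)$. Lemma 2 gives $\eta>0$. Lemma 4 with $\xi=1$ gives $g\xrightarrow{d}\sigma\mathcal N$. By (A.2), (A.4) and (A.6), $h$ and $h^*$ converge to $\eta$ in probability, so $t\xrightarrow{d}\Pi$.

Now $Et\to1$, $t1_{\mathcal E_n}$ is bounded in $L^6$, and $E(t;\mathcal E_n^c)\to0$. Hence $E\Pi=1$. This forces $\sigma>0$, because $\psi(0,\eta)<1$.

With $\tilde H$ as in the proof of Lemma 3, $Y_n^T\tilde H^{-1}Y_n=h\{1+O(\|s\|_4)\}$, and $\|s\|_4\to0$ in probability. The Sherman–Morrison formula therefore gives
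$$P_{nn}^+=\frac{\eta t^2}{1+\eta t^2}+o_p(1).\tag{A.12}$$
Since $EP_{nn}^+\to\kappa$, the second equation in (3.1) follows.

Put $\varphi(z)=z/(z^2+4\eta)^{1/2}$. That equation is equivalent to $E\varphi(1+\sigma\mathcal N)=1-2\kappa$. Both $\varphi''$ and $\partial_\eta\varphi$ are odd and negative for $z>0$. So the left side is strictly decreasing in both $\sigma$ and $\eta$. On the other hand, $E\Pi$ is strictly decreasing in $\eta$ and, by convexity of $\psi$ in $x$, strictly increasing in $\sigma$. The solution is therefore unique, and the whole sequence converges.

Next,
$$1-2\kappa=E\varphi(1+\sigma\mathcal N)-E\varphi(\sigma\mathcal N).$$
This is at most $1/(2\sqrt\eta)$, the Lipschitz constant of $\varphi$. It is also at most $1/\sigma$, which bounds the $L^1$ distance between the two normal densities. Together with $\kappa\le\sqrt\eta\,E\Pi/2$, this proves (A.11).

For smooth $F$ with compact support in $(0,\infty)$, the increment of $\sum F(\pi_i)$ on $\mathcal E_j$ is $O(1)-b^Ts+O(\|s\|^2)$, where $b_l=\pi_lF'(\pi_l)$. This is bounded in $L^2$, so Lemma 1(i) gives the first limit for such $F$. The $L^6$ bound on $t1_{\mathcal E_j}$ extends it to the stated class. The second limit follows from the first, (A.12) and the same $L^6$ bound. ∎

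**Lemma 7.** *Under C.1, if $\limsup m/n<1/2$, then $\liminf\mathcal D_n>0$.*

**Proof of Lemma 7.** Choose $\kappa_1<1/2$ with $m/n\le\kappa_1$. In this proof, constants depend only on $\kappa_1$ and the constants in (A.1).

A centred variable with unit variance and bounded fourth moment has a negative part with mean bounded below. By the Paley–Zygmund inequality, $E\min\{(u^TY_i)_-,1\}\ge2c_1$ for some $c_1>0$. Symmetrization and contraction give $\mathcal D_N\ge2c_1-4(m/N)^{1/2}$. So there is $\kappa_0>0$ such that $\mathcal D_N\ge c_1$ whenever $m/N\le\kappa_0$.

Suppose that $\mathcal D_n\to0$ along a subsequence, and fix $\delta\in(0,c_1)$. Since $|\mathcal D_{N+1}-\mathcal D_N|\le1/N$, there is $N\in[n,\lceil m/\kappa_0\rceil]$ with $\delta\le\mathcal D_N\le2\delta$. Pass to a further subsequence with $m/N\to\kappa\in[\kappa_0,\kappa_1]$. Then (D) and Lemma 6 hold at sample size $N$. We show that $\liminf\mathcal D_N\ge c$ with $c$ independent of $\delta$, which is a contradiction for small $\delta$.

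We first show that, for some $c_2>0$ and with probability tending to one,
$$\#\{i\le N:|u^TY_i|\ge c_2\}\ge c_2N\quad\text{for all unit vectors }u.\tag{A.13}$$
We use the barrier method of Srivastava and Vershynin (2013), with the potential of Allen-Zhu, Liao and Orecchia (2015). Choose $\vartheta<1$ and $\beta>0$ with $\vartheta/(1+\beta)>2\kappa_1$. For a symmetric $m\times m$ matrix $S$, put
$$\Lambda(S)=\max_{x<\gamma_1(S)}\big\{x-\beta^2m\operatorname{tr}(S-xI)^{-1}\big\}.$$
Then $\Lambda(S)\le\gamma_1(S)$ and $\Lambda(0)=-2\beta m$. At the maximizer, $R=(S-xI)^{-1}$ satisfies $\beta^2m\operatorname{tr}R^2=1$, so $\operatorname{tr}R\le1/\beta$. By the Sherman–Morrison formula,
$$\Lambda(S+Y_iY_i^T)-\Lambda(S)\ge\omega:=\frac{\beta^2m\,Y_i^TR^2Y_i}{1+Y_i^TRY_i}\ge0.$$
For fixed $S$, (A.1) gives $E\omega^2\le C$ and $E\omega\ge\beta/(1+\beta)-Cm^{-1/2}$.

Apply the bound $Ee^{-z\omega}\le\exp(-zE\omega+z^2E\omega^2/2)$, $z>0$, to each successive observation. For every fixed set $J$ with $\vartheta N\le|J|\le N$, we obtain
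$$\Pr\Big\{\gamma_1\Big(\sum_JY_iY_i^T\Big)\le cN\Big\}\le e^{-cN}.$$
If $c_2$ is small, a union bound covers all sets omitting at most $c_2N$ indices. Taking also $c_2^2<c$ proves (A.13).

We now use Tikhomirov (2018, Corollary 2). For iid centred isotropic vectors whose unit projections have bounded moments of an order above four, and $N\ge2m$, it states that
$$\Big\|N^{-1}\sum_iY_iY_i^T-I\Big\|_{\rm op}\le C\Big\{N^{-1}\max_i\|Y_i\|^2+(m/N)^{1/2}\Big\}$$
with probability at least $1-1/m$. By (A.1), $\max_i\|Y_i\|^2\le2m$ except with probability $CNm^{-3}$. So $\sum(u^TY_i)^2\le CN$ for all unit $u$, with probability tending to one.

By Lemma 6, with probability tending to one, $\sum\pi_i^4\le CN$ and at most $c_2N/2$ of the $\pi_i$ are below some $c>0$. By (A.11), these constants do not depend on $\delta$. Since $\sum\pi_iY_i=0$, (A.13) now gives $c_3>0$ such that, for all unit $u$,
$$2c_3N\le\tfrac12\sum_i\pi_i|u^TY_i|=\sum_i\pi_i(u^TY_i)_-\le c_3N+CN^{3/4}\,\#\{i:u^TY_i<-c_3\}^{1/4}.$$
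The last step is Hölder's inequality. The count is therefore at least $cN$ for every $u$, so $\liminf\mathcal D_N\ge c$, as required. ∎

### Proof of Theorem 1

Take $Y_i=\Sigma_{22}^{-1/2}X_{i2}$, so that (D) holds by Lemma 7. Put $\tilde w_i=\pi_i/n$, $\mu^\circ=\sum\tilde w_iX_i$ and $\nu=\Sigma_{22}^{-1/2}\lambda$. By C.2 and Lemma 5(i),
$$\|\nu\|_\infty+\|\mu^\circ-\mu_0\|_\infty+\|\bar X-\mu_0\|_\infty=O_p\{(\log n/n)^{1/2}\}=o_p(\tau).$$
For any positive probability weights $w$ with mean $\mu$,
$$\sum_i\log\frac{w_i}{\tilde w_i}\le\sum_i\Big(\frac{w_i}{\tilde w_i}-1\Big)=n\nu^T\mu_2,\tag{A.14}$$
with equality only at $w=\tilde w$. Hence $\mu^\circ=\tilde\mu$. Moreover, when $\|\nu\|_\infty\le\tau$, this point is the unique minimizer of $\ell(\mu)+n\tau\|\mu_2\|_1$ over $\mathcal R^p$.

By C.4, this function differs from $\ell_p$ by a constant on $\mathcal B$. It is also the objective in (2.1) whenever $\bar X\in\mathcal B$. This proves part 1, and part 2 follows from Lemma 5(i) and (ii).

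Since $\sum\pi_iX_{i2}=0$, we have $\tilde\mu_1-\mu_{10}=n^{-1}\sum\pi_ie_i$. Each coordinate of $W_nI_{\mathcal A}^{-1/2}e_i$ is a form uncorrelated with $Y_i$, and this vector has covariance $W_nW_n^T$. Lemma 5(iii) and Lyapunov's theorem give part 3. ∎

### Proof of Theorem 2

Add the $q$ constraints $L_n(X_{i1}-\mu_{10})$ to the $m$ constraints $X_{i2}$. The covariance of the enlarged vector has eigenvalues bounded away from zero and infinity, so Lemmas 5 and 7 apply to it.

On $\{L_n\mu_1=v\}$, the added constraints contribute nothing to the right side of (A.14). The preceding proof therefore shows that, with probability tending to one, the minimum defining $\tilde\ell(v)$ is attained at the oracle estimator under all $m+q$ constraints. The penalties at the two oracle estimators are equal.

Let $\xi_i=(L_nI_{\mathcal A}L_n^T)^{-1/2}L_ne_i$. Let $b$ be the $n\times q$ matrix with rows $\pi_i\xi_i^T$, put $\tilde b=(I-P)b$, and let $\mathcal V$ be the column space of $(A,b)$. Dividing the new weight denominators by the old ones gives
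$$\tilde\ell(v)=2\max_{s\in\mathcal V}\sum_i\log(1+s_i).$$

Since $P\mathbf 1=0$, the projection of $\mathbf 1$ on $\mathcal V$ is $z=\tilde b(\tilde b^T\tilde b)^{-1}b^T\mathbf 1$. Suppose that $\|z\|=O_p(1)$ and $\|z\|_\infty=o_p(1)$. Taking $s=z$ bounds the maximum below by $\|z\|^2/2+o_p(1)$. For the upper bound, sum the inequalities
$$\log(1+s_i)\le(1-z_i)(1+s_i)-1-\log(1-z_i)$$
and use $\mathbf 1-z\perp\mathcal V$. Both bounds agree, so
$$\tilde\ell(v)=\mathbf 1^Tb(\tilde b^T\tilde b)^{-1}b^T\mathbf 1+o_p(1).\tag{A.15}$$

When $m=o(n)$, Lemma 5(iii) gives $n^{-1/2}b^T\mathbf 1\xrightarrow{d}N(0,I_q)$. By (A.9), $\tilde b$ is within $o_p(\sqrt n)$ in Frobenius norm of the matrix with rows $\xi_i^T$. Hence $n^{-1}\tilde b^T\tilde b\xrightarrow{p}I_q$, and the largest row of $\tilde b$ has norm $o_p(\sqrt n)$. The conditions on $z$ follow, and (A.15) proves the theorem. ∎

### Proof of Theorem 3

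For part 1, condition on all the $Y_i$. The $e_i$ remain iid, and the $\pi_i$ are fixed. Lemma 6 gives $n^{-1}\sum\pi_i^2\xrightarrow{p}\theta_\kappa$ and $\sum\pi_i^4=O_p(n)$. Lyapunov's theorem gives the limit law of $\hat\mu_1$, and also $n^{-1/2}b^T\mathbf 1\xrightarrow{d}N(0,\theta_\kappa I_q)$.

The conditional mean of $\tilde b^T\tilde b$ is $\sum\pi_i^2(1-P_{ii})I_q$, and its entries have conditional variances at most $C\sum\pi_i^4$. Thus $n^{-1}\tilde b^T\tilde b\xrightarrow{p}(\kappa/\eta)I_q$. The conditional fourth moments of the rows of $\tilde b$ sum to at most
$$C\sum_i\Big\{\sum_l(I-P)_{il}^2\pi_l^2\Big\}^2\le C\sum_l\pi_l^4.$$
So the largest row has norm $o_p(\sqrt n)$. The derivation of (A.15) did not use $m=o(n)$, and it now gives the limit $c_\kappa\chi_q^2$.

Gaussian integration by parts gives $E(\mathcal N\Pi)=-\sigma\kappa/\eta$. Taking expectations in $\Pi(1+\sigma\mathcal N+\eta\Pi)=1$ gives $E(\mathcal N\Pi)=-\eta\theta_\kappa/\sigma$. Hence
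$$\kappa\theta_\kappa=\{E(\mathcal N\Pi)\}^2\le\operatorname{var}(\Pi)=\theta_\kappa-1,$$
so $\theta_\kappa\ge1/(1-\kappa)$. Jensen's inequality in (3.1) gives $\kappa\le\eta\theta_\kappa/(1+\eta\theta_\kappa)$, so $c_\kappa\ge1/(1-\kappa)$.

For part 2, Wagner and Welzl (2001) show that the convex hull of $n$ iid absolutely continuous vectors in $\mathcal R^m$ contains the origin with probability at most $\Pr\{\mathrm{Bin}(n-1,1/2)\ge m\}$. This tends to zero when $\liminf m/n>1/2$. Finiteness of $\ell(\mu)$ with $\mu_2=0$ requires the origin to lie in the convex hull of the $X_{i2}$. ∎
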